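\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{Fast Alternating Linearization Methods for Convex Functions\\ That Are Smooth Only at the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast alternating linearization methods of Goldfarb, Ma and Scheinberg minimize a sum $f+g$ of convex functions in $O(1/\sqrt\epsilon)$ iterations when $\nabla f$ is Lipschitz continuous. We show that smoothness at a single point suffices. If $f$ lies below a quadratic of curvature $L$ that touches it at a minimizer of $f+g$, then $N$ iterations of a new method, each with at most one proximal step per function, give an error of at most $LR^2(\sec\frac{\pi}{2N+2}-1)\sim\frac{\pi^2}{8}LR^2/N^2$, where $R$ is the initial distance to that minimizer. Both functions may be nondifferentiable. We prove that this is exactly the minimax error of deterministic methods in high dimension. On the same class, methods that use only subgradients of $f$ cannot improve on order $1/N$. We then replace the quadratic by an arbitrary modulus $\omega$. For every modulus with the doubling property the optimal number of iterations is of order $R/\omega^{-1}(\epsilon)$, and it is attained by one method that needs only $\epsilon$ and a bound on $R$.
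\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\begin{equation}\label{P}
\min\ F(x)\equiv f(x)+g(x),
\end{equation}
where $f:\R^n\to\R$ is convex, $g:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, and the proximal points
\[
\prox_{\tau h}(z):=\arg\min_x\Big\{\tau h(x)+\tfrac12\|x-z\|^2\Big\},\qquad \tau>0,
\]
are available for both $h=f$ and $h=g$. Throughout, $x^*$ is a minimizer of $F$, $x^0$ is the starting point, and $R:=\|x^0-x^*\|$. Since $f$ is finite, there is a multiplier $\lambda^*\in\partial f(x^*)$ with $-\lambda^*\in\partial g(x^*)$. We ask how fast \eqref{P} can be solved when the regularity of $f$ is measured at $x^*$ alone.

\begin{definition}
A \emph{modulus} is a convex nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Problem \eqref{P} \emph{has modulus $\omega$ at $x^*$} if, for some multiplier $\lambda^*$,
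\begin{equation}\label{mod}
f(x)\le f(x^*)+\ip{\lambda^*}{x-x^*}+\omega(\|x-x^*\|)\qquad\forall x\in\R^n .
\end{equation}
If this holds with $\omega(r)=Lr^2/2$, $L>0$, we say that $f$ is \emph{$L$-smooth at $x^*$}.
\end{definition}

Every instance has a modulus: maximize $f(x)-f(x^*)-\ip{\lambda^*}{x-x^*}$ over the ball of radius $r$ about $x^*$. If $\nabla f$ has Lipschitz constant $L(f)$, then $f$ is $L(f)$-smooth at $x^*$. The first three examples show how much weaker a condition at $x^*$ can be.

{\bf Example 1. Square-root regression.} Let $f(x)=\|Bx-c\|$, and suppose that $r^*:=Bx^*-c\neq0$. The inequality $\|r\|\le(\|r\|^2+\|r^*\|^2)/(2\|r^*\|)$ shows that $f$ is $L$-smooth at $x^*$ with $L=\|B\|^2/\|r^*\|$. Yet $f$ has a kink wherever $Bx=c$.

{\bf Example 2. Kinks away from the solution.} If $f$ is $G$-Lipschitz and its gradient is $L_0$-Lipschitz on a ball of radius $r_0$ about $x^*$, then $f$ is $\max\{L_0,4G/r_0\}$-smooth at $x^*$. This covers the largest eigenvalue when it is simple at the solution, and the nuclear norm when the solution has full rank.

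{\bf Example 3. Exponential losses.} The function $f(x)=\sum_i(e^{x_i}-c_ix_i)$ lies below no quadratic. Its smallest modulus is nevertheless at most quadratic near $r=0$.

{\bf Example 4. Lipschitz terms.} If $f$ is $G$-Lipschitz, as in robust principal component analysis, then \eqref{mod} holds with $\omega(r)=2Gr$.

Methods that alternate between the two proximal maps go back to the Peaceman--Rachford and Douglas--Rachford schemes; see \cite{LM}. Their efficiency is measured by the number of iterations needed to reach the following target.

\begin{definition}
A point $y$ is \emph{$\epsilon$-optimal} if $F(y)-F(x^*)\le\epsilon$.
\end{definition}

Goldfarb, Ma and Scheinberg \cite{GMS} accelerated the Peaceman--Rachford scheme by viewing it as an alternating linearization method (ALM). Their main result \cite[Theorem 3.4]{GMS} states that the method FALM-S, with step size $1/L(f)$, satisfies
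\begin{equation}\label{gms}
F(y^N)-F(x^*)\le\frac{2L(f)R^2}{\big(N+1+(\sqrt2-1)\hat r\big)^2}.
\end{equation}
Here $\hat r\in[0,N+1]$ essentially counts the iterations in which the proximal step for $f$ is not skipped. When $\hat r=0$ this is the bound for FISTA \cite{BT09}. Jang, Das Gupta and Ryu \cite{JDR} later obtained $L(f)R^2/(N+1)^2$ with OptISTA, and proved that method exactly optimal for gradients of $f$ and proximal points of $g$. Rates of order $1/N^2$ are also known for an accelerated Douglas--Rachford method when $f$ is quadratic \cite{PSB}, and for the accelerated primal-dual method of Chambolle and Pock \cite{CP} when the conjugate $f^*$ is strongly convex. All of these results require a Lipschitz gradient. So do the sharp $O(1/N)$ bounds for unaccelerated Douglas--Rachford splitting in \cite{LH}. Adaptive step sizes, as in \cite{VMC}, reduce the requirement to a region containing the iterates. For Lipschitz $f$, splitting with averaging \cite{CP,DY} and smoothing \cite{Nes05,BT12,TD} give order $1/N$.

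Bounds in terms of the modulus at the solution are classical for subgradient methods, which achieve $\omega(R/\sqrt{N+1})$ when $g=0$; see \cite[Section 3.2]{Nes04} and \cite{Gri}. The work closest to ours is that of Goujaud, Taylor and Dieuleveut \cite{GTD}, who studied convex functions with a quadratic upper bound at their minimizers. They proved that the optimal error of subgradient methods on this class is $LR^2/(2N+2)$, so that such methods cannot be accelerated. Universal first-order methods \cite{Nes15,JTZ,KVDG} adapt to unknown smoothness, but they too see $f$ only through values and subgradients and are subject to this barrier.

{\bf Our contribution.} We show that the proximal map of $f$ removes the barrier.
\begin{enumerate}
\item If $f$ is merely $L$-smooth at $x^*$, then $N$ iterations of Algorithm \ref{alg:fast} give (Theorem \ref{thm:main})
\[
F(\bar y)-F(x^*)\le LR^2\Big(\sec\frac{\pi}{2N+2}-1\Big)\le\frac{5LR^2}{3(N+1)^2}.
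\]
This weakens the hypothesis behind \eqref{gms} to a condition at one point, and it lowers the a priori constant $2$ as well. To our knowledge, the best rate previously established on this class was of order $1/N$.
\item The first bound above is the exact minimax error for every $N$, even among deterministic methods that may call the oracle for $f$ far more often (Theorem \ref{thm:lower}).
\item For a doubling modulus, the optimal complexity is of order $R/\omega^{-1}(\epsilon)$. For instance, $\omega(r)=Hr^p$ gives the rate $N^{-p}$ for every $p\ge1$. Algorithm \ref{alg:univ} attains this without knowing $\omega$ and without function values, and it certifies its output. For an arbitrary modulus it is optimal up to logarithmic factors. If $f$ is twice differentiable at $x^*$, the leading term of its complexity depends on $f$ only through $\|\nabla^2f(x^*)\|$ (Corollary \ref{cor:rates}).
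\end{enumerate}

Several ingredients come from earlier work. Using the growth of $f^*$ to pay for varying step sizes is the mechanism of \cite{CP}. Using a subgradient at the output in the analysis is standard in performance estimation \cite{DT,KF,GTD}. Our lower bounds divide a chain of coordinates between two functions, as in \cite{AS,WS}, use the resisting oracle of \cite{NY}, and follow \cite{Dro,JDR} in seeking exact constants. The main new device is a shift of the proximal steps for $f$. Splitting methods produce two sequences, one for each function, and without smoothness the value of $f$ along one says little about its value along the other. The shift makes weighted averages of the two sequences coincide exactly, once a final auxiliary point is added.

{\bf Organization.} Section \ref{sec:alm} introduces the shifted method and proves its basic inequality. Section \ref{sec:fast} treats functions that are $L$-smooth at $x^*$, and Section \ref{sec:univ} treats arbitrary moduli. The lower bounds are in Section \ref{sec:lower}. Section \ref{sec:comp} compares our bounds with earlier ones, and Section \ref{sec:concl} concludes.

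\section{Shifted Alternating Linearization Methods}\label{sec:alm}
Fix $N\ge1$, a scale $\mu>0$ and angles $0=\theta_0<\theta_1<\dots<\theta_{N+1}=\pi/2$. Let $b_k:=\mu\sin\theta_k\cos\theta_k$, so that $b_0=b_{N+1}=0$. For $0\le k\le N$ let $\Delta_k:=\theta_{k+1}-\theta_k$ and
\begin{equation}\label{coef}
a_k:=b_k+b_{k+1},\quad \beta_k:=\sin^2\theta_{k+1}-\sin^2\theta_k,\quad
\sigma_k:=\mu\tan\Delta_k,\quad \tau_k:=\mu\frac{\sin\theta_k\cos\theta_{k+1}}{\cos\Delta_k}.
\end{equation}
Then $\tau_0=\tau_N=0$, $\tau_k>0$ for $0<k<N$, and $\sum_{k=0}^N\beta_k=1$. Put $A:=\sum_{k=0}^Na_k=2\sum_{k=1}^Nb_k$.

\begin{algorithm}[Shifted Alternating Linearization Method (SALM)]\label{alg:salm}
Choose $\lambda^0\in\partial f(x^0)$, and set $z^1:=x^0-a_0\lambda^0$ and $m^1:=\beta_0\lambda^0$. For $k=1,\dots,N$, compute
\[
y^k:=\prox_{b_kg}(z^k),\qquad w^k:=2y^k-z^k,
\]
and, if $k<N$,
\begin{align*}
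x^k&:=\prox_{\tau_kf}(w^k-\sigma_km^k), & \lambda^k&:=(w^k-\sigma_km^k-x^k)/\tau_k,\\
z^{k+1}&:=w^k-a_k\lambda^k, & m^{k+1}&:=m^k+\beta_k\lambda^k .
\end{align*}
Return $\bar y:=\frac2A\sum_{k=1}^Nb_ky^k$.
\end{algorithm}

The method uses one subgradient of $f$, $N-1$ proximal points of $f$ and $N$ proximal points of $g$. Note that $\lambda^k\in\partial f(x^k)$ for $k<N$. If the shift $\sigma_km^k$ were dropped and $b_k=\tau_k=a_k/2$ were constant, the loop would be the Peaceman--Rachford iteration, which for differentiable functions is the ALM of \cite{GMS}.

For the analysis we add a step at each end. Set $w^0:=x^0$, $m^0:=0$ and $x^N:=w^N-\sigma_Nm^N$. Let $\lambda^N$ be an arbitrary vector, to be chosen later, and define $z^{N+1}$ and $m^{N+1}$ by the formulas in the loop. Then
\begin{equation}\label{rec}
x^k+\tau_k\lambda^k=w^k-\sigma_km^k,\quad z^{k+1}=w^k-a_k\lambda^k,\quad m^{k+1}=m^k+\beta_k\lambda^k\qquad(0\le k\le N).
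\end{equation}

\begin{lemma}\label{lem:coef}
For $0\le k\le N$,
\begin{equation}\label{id}
a_k\sigma_k=\mu^2\beta_k,\qquad
\tau_k=b_k-\sigma_k\sin^2\theta_k=b_{k+1}-\sigma_k\cos^2\theta_{k+1},\qquad
2\tau_k=a_k-\sigma_k+\sigma_k\beta_k .
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from $a_k=\mu\sin(\theta_k+\theta_{k+1})\cos\Delta_k$ and $\beta_k=\sin(\theta_k+\theta_{k+1})\sin\Delta_k$. The two expressions for $\tau_k$ follow by expanding $\cos\theta_{k+1}=\cos(\theta_k+\Delta_k)$ and $\sin\theta_k=\sin(\theta_{k+1}-\Delta_k)$, respectively, in \eqref{coef}. Their sum is the last identity.
\end{proof}

The next lemma gives the two properties for which the coefficients were designed.

\begin{lemma}\label{lem:two}
(i) Let $\lambda\in\R^n$. If $f$, $g$, $\lambda^0$ and $\lambda^N$ are replaced by $f-\ip\lambda\cdot$, $g+\ip\lambda\cdot$, $\lambda^0-\lambda$ and $\lambda^N-\lambda$, then all $x^k$ and $y^k$ are unchanged and each $\lambda^k$ becomes $\lambda^k-\lambda$.

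(ii) $\sum_{k=0}^Na_kx^k=A\bar y$.
\end{lemma}
\begin{proof}
(i) We show by induction that $z^k$ becomes $z^k+b_k\lambda$ and $m^k$ becomes $m^k-\sin^2\theta_k\,\lambda$. This is clear for $k=1$. If it holds for $k$, then $y^k$ is unchanged and $w^k$ becomes $w^k-b_k\lambda$. By \eqref{id}, $w^k-\sigma_km^k$ changes by $-\tau_k\lambda$. Hence $x^k$ is unchanged and $\lambda^k$ becomes $\lambda^k-\lambda$. The claim for $k+1$ now follows from \eqref{rec}.

(ii) Since $2y^k=z^k+w^k$ and $b_0=b_{N+1}=0$, \eqref{rec} gives
\[
A\bar y=\sum_{k=1}^Nb_k(z^k+w^k)=\sum_{k=0}^Na_k(w^k-b_{k+1}\lambda^k).
\]
Exchanging the order of summation, we also have
\[
\sum_{k=0}^Na_k\sigma_km^k=\mu^2\sum_{j=0}^N\beta_j\lambda^j\sum_{k>j}\beta_k=\sum_{j=0}^Na_j\sigma_j\cos^2\theta_{j+1}\,\lambda^j .
\]
Therefore $\sum_ka_kx^k=\sum_ka_k\big(w^k-(\tau_k+\sigma_k\cos^2\theta_{k+1})\lambda^k\big)$, which is $A\bar y$ by \eqref{id}.
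\end{proof}

For $k<N$ let $\ell_k(x):=f(x^k)+\ip{\lambda^k}{x-x^k}$ be the linearization of $f$ at $x^k$. Let $\ell_N$ be any affine function with slope $\lambda^N$.

\begin{lemma}\label{lem:energy}
For $u\in\dom g$ put $E_k:=\|w^k-u\|^2+\mu^2\|m^k\|^2$ and $E_k':=\|z^{k+1}-u\|^2+\mu^2\|m^{k+1}\|^2$. Then
\begin{align}
E_k'&=E_k-2a_k\big(\ell_k(x^k)-\ell_k(u)\big)+a_k\sigma_k\|\lambda^k\|^2 &&(0\le k\le N),\label{Ef}\\
E_k&\le E_{k-1}'-4b_k\big(g(y^k)-g(u)\big)&&(1\le k\le N).\label{Eg}
\end{align}
Moreover, for every $\lambda\in\R^n$,
\begin{equation}\label{master}
\sum_{k=0}^Na_k\ell_k(x^k)+Ag(\bar y)\le Ag(u)+\sum_{k=0}^Na_k\Big[\ell_k(u)+\frac{\sigma_k}2\|\lambda^k-\lambda\|^2\Big]+\frac12\|x^0-u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{rec} and \eqref{id},
\begin{align*}
E_k-E_k'&=2a_k\ip{\lambda^k}{w^k-\sigma_km^k-u}-a_k(a_k+\sigma_k\beta_k)\|\lambda^k\|^2\\
&=2a_k\ip{\lambda^k}{x^k-u}+a_k(2\tau_k-a_k-\sigma_k\beta_k)\|\lambda^k\|^2
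=2a_k\ip{\lambda^k}{x^k-u}-a_k\sigma_k\|\lambda^k\|^2 ,
\end{align*}
which is \eqref{Ef}. Next, $E'_{k-1}-E_k=4\ip{z^k-y^k}{y^k-u}$ and $(z^k-y^k)/b_k\in\partial g(y^k)$, which gives \eqref{Eg}. Summing, and using $E_0=\|x^0-u\|^2$, $E_N'\ge0$ and the convexity of $g$, we obtain
\[
\sum_{k=0}^Na_k\ip{\lambda^k}{x^k-u}+A\big(g(\bar y)-g(u)\big)\le\frac12\|x^0-u\|^2+\frac12\sum_{k=0}^Na_k\sigma_k\|\lambda^k\|^2 .
\]
Apply this to the modified problem in Lemma \ref{lem:two}(i). The left side does not change, by Lemma \ref{lem:two}(ii), and on the right $\lambda^k$ becomes $\lambda^k-\lambda$. This is \eqref{master}.
\end{proof}

Unless stated otherwise, we now take $\lambda^N\in\partial f(\bar y)$ and $\ell_N(x):=f(\bar y)+\ip{\lambda^N}{x-\bar y}$. For $k<N$ we then have $\ell_N(x^k)\le f(x^k)=\ell_k(x^k)$, so Lemma \ref{lem:two}(ii) gives
\begin{equation}\label{close}
Af(\bar y)=\sum_{k=0}^Na_k\ell_N(x^k)\le\sum_{k=0}^Na_k\ell_k(x^k).
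\end{equation}
Define the computable quantity
\begin{equation}\label{V}
V:=\min_\lambda\sum_{k=0}^Na_k\sigma_k\|\lambda^k-\lambda\|^2=\mu^2\Big(\sum_{k=0}^N\beta_k\|\lambda^k\|^2-\|m^{N+1}\|^2\Big).
\end{equation}

\begin{theorem}\label{thm:cert}
For every instance of \eqref{P}, Algorithm \ref{alg:salm} satisfies $F(\bar y)-F(x^*)\le(R^2+V)/(2A)$.
\end{theorem}
\begin{proof}
Take $u=x^*$ in \eqref{master}, minimize over $\lambda$, and use \eqref{close} and $\ell_k(x^*)\le f(x^*)$.
\end{proof}

\section{Fast Shifted Alternating Linearization Methods}\label{sec:fast}
In this section the angles are equally spaced:
\[
\phi:=\frac{\pi}{2N+2},\qquad\theta_k:=k\phi .
\]
Then $\sigma_k=\sigma:=\mu\tan\phi$ for all $k$, and \eqref{id} gives $A=\mu^2/\sigma$ and $a_k=A\beta_k$. We use one elementary fact. If $q$ is a quadratic with Hessian $I/\sigma$ and $\ell_k\le q$ everywhere, then
\begin{equation}\label{touch}
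\ell_k(u)+\frac\sigma2\|\lambda^k-\nabla q(u)\|^2\le q(u)\qquad\forall u .
\end{equation}
This is the inequality $\ell_k\le q$ at the point $u+\sigma(\lambda^k-\nabla q(u))$.

\begin{theorem}\label{thm:major}
Let $L>0$, $\theta_k=k\phi$ and $\mu=1/(L\tan\phi)$. For every quadratic $q\ge f$ with Hessian $LI$ and every $u\in\dom g$, Algorithm \ref{alg:salm} satisfies
\[
F(\bar y)\le q(u)+g(u)+\frac L2\tan^2\phi\,\|x^0-u\|^2 .
\]
\end{theorem}
\begin{proof}
Here $\sigma=1/L$ and $1/A=L\tan^2\phi$. Take $\lambda=\nabla q(u)$ in \eqref{master}, and use \eqref{close} and \eqref{touch}.
\end{proof}

\begin{remark}
If $h\ge f$ has an $L$-Lipschitz gradient, then at each $u$ there is such a $q$ with $q(u)=h(u)$. Thus $F(\bar y)\le h(u)+g(u)+\frac L2\tan^2\phi\,\|x^0-u\|^2$ for all $u$. The method therefore competes with every smooth upper approximation of $f$ at once, without constructing any of them.
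\end{remark}

If $f$ is $L$-smooth at $x^*$, Theorem \ref{thm:major} already gives the error $\frac12LR^2\tan^2\phi$, which has the optimal leading term. The exact optimum is reached after a slight dilation of $f$ about $x^0$.

\begin{algorithm}[Fast SALM (FSALM)]\label{alg:fast}
Given $L$ and $N$, set $\gamma:=\cos\phi$, $T(x):=x^0+\gamma(x-x^0)$ and
\[
\hat f(x):=\gamma^{-1}f(T(x))-(\gamma^{-1}-1)f(x^0).
\]
Run Algorithm \ref{alg:salm} on the pair $(\hat f,g)$ with $\theta_k=k\phi$ and $\mu=1/(L\sin\phi)$, and return its output $\bar y$.
\end{algorithm}

The dilation requires no extra oracle calls, because $\partial\hat f(x^0)=\partial f(x^0)$ and $\prox_{\tau\hat f}=T^{-1}\circ\prox_{\gamma\tau f}\circ T$. We can now prove the main upper bound.

\begin{theorem}\label{thm:main}
If $f$ is $L$-smooth at $x^*$, then for every $N\ge1$ Algorithm \ref{alg:fast} satisfies
\begin{equation}\label{mainbd}
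F(\bar y)-F(x^*)\le LR^2\Big(\sec\frac{\pi}{2N+2}-1\Big)\le\frac{5LR^2}{3(N+1)^2}.
\end{equation}
In particular, $\bar y$ is $\epsilon$-optimal as soon as $N+1\ge\sqrt{5LR^2/(3\epsilon)}$.
\end{theorem}
\begin{proof}
Here $\sigma=1/(\gamma L)$, $1/A=L(1-\gamma^2)/\gamma$ and $a_0=A(1-\gamma^2)$. For any function $h$ write $\hat h:=\gamma^{-1}h\circ T-(\gamma^{-1}-1)f(x^0)$. This operation preserves inequalities between functions.

The functions $\ell_0,\dots,\ell_{N-1}$ are now linearizations of $\hat f$. Let $\ell$ be a linearization of $f$ itself at $\bar y$, and let $d:=f(x^0)-\ell(x^0)\ge0$. We choose
\[
\ell_N:=\hat\ell=\ell-(\gamma^{-1}-1)d .
\]
Then $\ell_N\le\hat f$, so $\ell_k(x^k)\ge\ell_N(x^k)$ for all $k$. Since $\hat f(x^0)=f(x^0)$, we also have $\ell_0(x^0)-\ell_N(x^0)=d/\gamma$. By Lemma \ref{lem:two}(ii),
\begin{equation}\label{close2}
\sum_{k=0}^Na_k\ell_k(x^k)\ge A\ell_N(\bar y)+\frac{a_0d}\gamma
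=Af(\bar y)+\frac{Ad}{\gamma}\big[(1-\gamma^2)-(1-\gamma)\big]\ge Af(\bar y).
\end{equation}

Let $q(x):=f(x^*)+\ip{\lambda^*}{x-x^*}+\frac L2\|x-x^*\|^2$. Then $\ell_k\le\hat f\le\hat q$ for all $k$, and $\hat q$ has Hessian $\gamma LI=I/\sigma$. Take $u=x^*$ and $\lambda=\nabla\hat q(x^*)$ in \eqref{master}. With \eqref{close2} and \eqref{touch} this gives
\[
F(\bar y)\le\hat q(x^*)+g(x^*)+\frac{L(1-\gamma^2)}{2\gamma}R^2 .
\]
Now $T(x^*)-x^*=(1-\gamma)(x^0-x^*)$ and $f(x^0)\ge f(x^*)+\ip{\lambda^*}{x^0-x^*}$. Hence
\[
\hat q(x^*)\le f(x^*)+\frac{L(1-\gamma)^2}{2\gamma}R^2 .
\]
The two error terms add up to $LR^2(1-\gamma)/\gamma$, which proves the first inequality in \eqref{mainbd}. Finally, $(\sec\phi-1)/\phi^2$ is increasing on $(0,\pi/2)$, so $(N+1)^2(\sec\phi-1)\le4(\sqrt2-1)<5/3$.
\end{proof}

\begin{remark}
Algorithm \ref{alg:fast} does not use $R$, but like OptISTA it fixes $N$ in advance. To avoid this, run it with $N=1,2,4,\dots$. After $k\ge1$ iterations in total, the last completed run has $N>k/4$, so its error is $O(LR^2/k^2)$.
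\end{remark}

\section{Universal Methods for an Arbitrary Modulus}\label{sec:univ}
We now allow any modulus and grade the angles toward $0$ and $\pi/2$. Define
\[
\delta_k:=\frac{\tan\theta_{k+1}}{\tan\theta_k}-1\quad(0<k<N),\qquad\delta_0:=\delta_N:=1 .
\]
Throughout this section \eqref{P} has modulus $\omega$ at $x^*$, and $D>0$ satisfies $D\ge R$.

\begin{lemma}\label{lem:mod}
Suppose that $\theta_1\le\pi/4\le\theta_N$, that $\delta_k\le1$ for all $k$, and that
\begin{equation}\label{budget}
\sum_{k=0}^Na_k\,\omega(2\delta_kD)\le D^2/2 .
\end{equation}
Then Algorithm \ref{alg:salm} satisfies $2A\big(F(\bar y)-F(x^*)\big)+V\le2D^2$.
\end{lemma}
\begin{proof}
The replacement in Lemma \ref{lem:two}(i) changes neither $F$ nor $V$. After this replacement and the addition of constants, we may assume that $\lambda^*=0$ and $f(x^*)=g(x^*)=0$. Then $f\ge0$ and $g\ge0$. Evaluating $\ell_k\le f$ at distance $r$ from $x$ in the direction $\lambda^k$ gives
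\begin{equation}\label{slope}
\ell_k(x)+r\|\lambda^k\|\le\omega(\|x-x^*\|+r)\qquad\forall x\in\R^n,\ r\ge0 .
\end{equation}
Take $u=x^*$ in Lemma \ref{lem:energy}. We prove by induction on $k$ that
\begin{equation}\label{claim}
\sigma_k\|\lambda^k\|\le2\delta_kD .
\end{equation}
Whenever \eqref{claim} holds, \eqref{Ef} and \eqref{slope} with $x=x^*$ and $r=\sigma_k\|\lambda^k\|$ yield
\begin{equation}\label{step}
E_k'+2a_k\ell_k(x^k)+a_k\sigma_k\|\lambda^k\|^2\le E_k+2a_k\,\omega(2\delta_kD).
\end{equation}
Assume \eqref{claim} for all indices below $k$. Since $\ell_j(x^j)=f(x^j)\ge0$ for $j<N$, it follows from \eqref{step}, \eqref{Eg} and \eqref{budget} that $E_j\le E_{j-1}'\le2D^2$ for $1\le j\le k$. There are three cases.

Case (i): $k=0$. By \eqref{slope} with $x=x^0$ and $r=D$, we have $\|\lambda^0\|\le\omega(2D)/D$. Also $\sigma_0=a_0/\cos^2\theta_1\le2a_0$. Thus $\sigma_0\|\lambda^0\|\le D$ by \eqref{budget}.

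Case (ii): $0<k<N$. Since $\ip{\lambda^k}{x^k-x^*}\ge0$, \eqref{rec} and the Cauchy--Schwarz inequality give
\[
\tau_k\|\lambda^k\|\le\|w^k-x^*-\sigma_km^k\|\le\sqrt{(1+\tan^2\Delta_k)E_k}.
\]
By \eqref{coef}, $\sigma_k/\tau_k=\sin\Delta_k/(\sin\theta_k\cos\theta_{k+1})=\delta_k$. Moreover,
\[
\tan\Delta_k=\frac{\delta_k\tan\theta_k}{1+\tan\theta_k\tan\theta_{k+1}}\le\frac12 .
\]
Thus $\sigma_k\|\lambda^k\|\le\sqrt{5/2}\,\delta_kD$.

Case (iii): $k=N$. Each $y^j$ is the midpoint of $z^j$ and $w^j$, so $\|\bar y-x^*\|\le\sqrt2D\le3D/2$. By \eqref{slope} with $x=\bar y$ and $r=D/2$, we have $\|\lambda^N\|\le2\omega(2D)/D$. Also $\sigma_N=a_N/\sin^2\theta_N\le2a_N$. Thus $\sigma_N\|\lambda^N\|\le2D$ by \eqref{budget}.

This completes the induction. Summing \eqref{step} and \eqref{Eg} gives
\[
2\sum_{k=0}^Na_k\ell_k(x^k)+4\sum_{k=1}^Nb_kg(y^k)+\sum_{k=0}^Na_k\sigma_k\|\lambda^k\|^2\le2D^2 .
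\]
The lemma follows from \eqref{close}, \eqref{V} and the convexity of $g$.
\end{proof}

Let $\epsilon>0$, $J\ge1$, and let $n_0\ge n_1\ge\dots\ge n_J=1$ be integers. The \emph{graded schedule} for these data is defined as follows. Let $t_1<\dots<t_N$ be the distinct numbers among
\[
\big(4^j2^{i/n_j}\big)^{\pm1},\qquad0\le i\le2n_j,\quad0\le j<J,
\]
so that $N=1+4\sum_{j<J}n_j$. Set $\theta_k:=\arctan t_k$, and choose $\mu$ so that $A=3D^2/(2\epsilon)$. Finally, for $j\ge0$ let
\begin{equation}\label{nu}
\nu_j:=\min\big\{\nu\in\{1,2,\dots\}:\ \omega(2D/\nu)\le2^{j-5}\epsilon\big\}.
\end{equation}
This sequence is nonincreasing and eventually equal to $1$.

\begin{theorem}\label{thm:known}
If $n_j\ge\nu_j$ for $0\le j\le J$, then Algorithm \ref{alg:salm} with the graded schedule returns an $\epsilon$-optimal point, and $V\le2D^2$. In particular, if $\omega$ is known, an $\epsilon$-optimal point is found in at most
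\[
N_1:=5+8\sum_{j\ge0}(\nu_j-1)
\]
iterations.
\end{theorem}
\begin{proof}
We have $b_k=\mu/(t_k+1/t_k)$. At least $2n_0$ of the $t_k$ lie in $[1/2,2]$, where $b_k\ge2\mu/5$. Hence $\mu n_0\le5A/8$.

For each $j<J$ there are $4n_j$ indices $k$ with $[t_k,t_{k+1}]$ contained in $[4^j,4^{j+1}]$ or in $[4^{-j-1},4^{-j}]$. For these indices $a_k\le2\mu4^{-j}$ and $\delta_k=2^{1/n_j}-1\le1/n_j$. The remaining indices are $0$ and $N$, with $a_0=a_N\le\mu4^{-J}$. Therefore
\[
\sum_{k=0}^Na_k\,\omega(2\delta_kD)\le\sum_{j=0}^J8\mu n_0\,4^{-j}\,2^{j-5}\epsilon\le\frac{\mu n_0\epsilon}2\le\frac5{16}A\epsilon<\frac{D^2}2 .
\]
Lemma \ref{lem:mod} gives $V\le2D^2$ and $F(\bar y)-F(x^*)\le D^2/A<\epsilon$. For the last claim take $n_j=\nu_j$, let $J\ge1$ be the first index with $\nu_J=1$, and use $\nu_j\le2(\nu_j-1)$ when $\nu_j\ge2$.
\end{proof}

Since $V$ can be computed from one extra subgradient, the modulus need not be known.

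\begin{algorithm}[Universal SALM (USALM)]\label{alg:univ}
Given $D$ and $\epsilon$, do the following for $J=1,2,4,\dots$. Run Algorithm \ref{alg:salm} from $x^0$ with the graded schedule for $n_j:=\lceil J/(j+1)^2\rceil$, $0\le j\le J$. Choose $\lambda^N\in\partial f(\bar y)$ and compute $V$ from \eqref{V}. If $V\le2D^2$, stop and return $\bar y$.
\end{algorithm}

\begin{theorem}\label{thm:univ}
Algorithm \ref{alg:univ} returns an $\epsilon$-optimal point after at most
\[
N_2:=48\max\Big(\{1\}\cup\{(j+1)^2\nu_j:\ \nu_j\ge2\}\Big)
\]
iterations in total.
\end{theorem}
\begin{proof}
If the method stops, Theorem \ref{thm:cert} bounds the error by $3D^2/(2A)=\epsilon$. If $J\ge N_2/48$, then $n_j\ge\nu_j$ for $0\le j\le J$, and the method stops by Theorem \ref{thm:known}. So the last value of $J$ is below $N_2/24$. A run takes at most $1+4(1+\pi^2/6)J\le12J$ iterations, and summing over the powers of two proves the bound.
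\end{proof}

\begin{corollary}\label{cor:rates}
Let $\omega\not\equiv0$, $\rho:=\max\{r:\omega(r)\le\epsilon\}$ and $\Lambda:=\log(2+\omega(2D)/\epsilon)$. For $i=1,2$ the following hold, with absolute constants.
\begin{enumerate}
\item[(i)] $N_i=O(1+\Lambda^iD/\rho)$.
\item[(ii)] If $\omega$ is doubling, that is, $\omega(2r)\le2^p\omega(r)$ for some $p\ge1$ and all $r$, then $N_i=O(1+p^iD/\rho)$.
\item[(iii)] If $\omega(r)\le Lr^2/2$ for $r\le r_0$, then $N_i=O\big(1+D\sqrt{L/\epsilon}+\Lambda^iD/r_0\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{nu}, $\nu_j-1<2D/r$ for any $r>0$ with $\omega(r)\le2^{j-5}\epsilon$. Also, $\nu_j\ge2$ implies $j+1=O(\Lambda)$ and $\nu_j\le2(\nu_j-1)$. By convexity, $\omega(\rho/32)\le\epsilon/32$. For (i) take $r=\rho/32$. For (ii) take $r=2^{\lfloor j/p\rfloor}\rho/32$, and use $\sum_j2^{-j/p}=O(p)$ and $\max_j(j+1)^22^{-j/p}=O(p^2)$. For (iii) take $r=\min\{r_0,(2^{j-4}\epsilon/L)^{1/2}\}$.
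\end{proof}

\begin{remark}
For $\omega(r)=Hr^p$, part (ii) gives $O(1+p^2D(H/\epsilon)^{1/p})$ iterations without knowledge of $H$ or $p$. The case $p=1$ recovers the known order $GD/\epsilon$ for Example 4. If $f$ is twice differentiable at $x^*$, as in Example 3, then part (iii) applies to the smallest modulus with any $L>\|\nabla^2f(x^*)\|$ and a suitable $r_0$. The behavior of $f$ away from $x^*$ then affects only the logarithmic term.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
An \emph{$(N,K)$-method} is a deterministic method that starts at $x^0$, makes at most $K$ oracle calls, at most $N$ of them to $g$, and then returns a point $y$. A call to $g$ returns $\prox_{\tau g}(z)$ for any chosen $z$ and $\tau>0$. A call to $f$ returns, at the method's choice, $\prox_{\tau f}(z)$ or the least-norm element of $\partial f(z)$. A call may also return the values of the function at $z$ and at the proximal point. The method may know $\omega$ and $R$, and no span condition is imposed. Algorithm \ref{alg:fast} is an $(N,2N)$-method.

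\begin{theorem}\label{thm:lower}
Let $N\ge1$, $n\ge K+2N+2$ and $0<R'<R$. For every modulus $\omega$ and every $(N,K)$-method on $\R^n$, there is an instance of \eqref{P} with modulus $\omega$ at a minimizer $x^*$, $\|x^0-x^*\|=R$, on which
\begin{equation}\label{low1}
F(y)-F(x^*)\ge\omega\Big(\frac{R'}{2N}\Big).
\end{equation}
If $\omega(r)=Lr^2/2$, the instance can be chosen so that
\begin{equation}\label{low2}
F(y)-F(x^*)\ge LR'^2\Big(\sec\frac{\pi}{2N+2}-1\Big).
\end{equation}
\end{theorem}

We first reduce the theorem to finitely many inequalities. In $\R^{2N+1}$, let $\VV_j$ be the span of the first $j$ coordinate vectors, and let $P_j$ be the orthogonal projection onto $\VV_j$. Thus $P_0=0$, and $P_j=I$ for $j\ge2N+1$. Let $\omega^*(t):=\sup_{r\ge0}\{rt-\omega(r)\}$.

\begin{lemma}\label{lem:chain}
Let $\xi,\lambda^*,s\in\VV_{2N}$ with $\|\xi\|<R$, let $v\in\R$, and put $\chi(u):=\ip u\xi+\omega^*(\|u-\lambda^*\|)$ for $u\in\VV_{2N}$. Suppose that for $0\le k\le N$ and $1\le j\le N$,
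\begin{enumerate}
\item[(a)] $\chi(P_{2k}\lambda^*)\le\chi(\lambda^*)$;
\item[(b)] $\ip{\lambda^*}{\xi-P_{2j-1}\xi}\le0$;
\item[(c)] $\ip s{P_{2j-1}\xi}-\chi(P_{2k}s)\ge v$.
\end{enumerate}
If $n\ge K+2N+2$, then every $(N,K)$-method on $\R^n$ has error at least $v$ on some instance with modulus $\omega$ at $x^*$ and $\|x^0-x^*\|=R$.
\end{lemma}
\begin{proof}
We may take $x^0=0$, and we first build an instance on $\R^{2N+1}$. Let $x^*$ agree with $\xi$ in the first $2N$ coordinates and have last coordinate $(R^2-\|\xi\|^2)^{1/2}>0$. Extend $\chi$ to $\R^{2N+1}$ by $\chi(u):=\ip u{x^*}+\omega^*(\|u-\lambda^*\|)$, and define
\[
\psi(u):=\max_{0\le k\le N+1}\chi(P_{2k}u),\qquad f(x):=\sup_u\{\ip ux-\psi(u)\}.
\]
Let $g$ be the indicator function of $C:=\conv\{P_1x^*,P_3x^*,\dots,P_{2N+1}x^*\}$.

We have $\psi\ge\chi$, and $\psi(\lambda^*)=\ip{\lambda^*}{x^*}$ by (a). Since $\omega(\|\cdot\|)$ and $\omega^*(\|\cdot\|)$ are conjugate,
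\[
\ip{\lambda^*}{x-x^*}\le f(x)\le\ip{\lambda^*}{x-x^*}+\omega(\|x-x^*\|).
\]
By (b), $\ip{\lambda^*}{x-x^*}\ge0$ on $C$. Thus $x^*$ is a minimizer with multiplier $\lambda^*$, $F(x^*)=0$, and \eqref{mod} holds. A point $x\in C\cap\VV_{2N}$ is a convex combination of $P_1\xi,\dots,P_{2N-1}\xi$, so $f(x)\ge\ip sx-\psi(s)\ge v$ by (c). Hence
\begin{equation}\label{gap}
F(x)\ge v\qquad\forall x\in\VV_{2N}.
\end{equation}

For even $j$ we have $\psi\circ P_j\le\psi$, and therefore
\[
f(P_jx)=\sup_u\{\ip{P_ju}x-\psi(u)\}\le\sup_u\{\ip{P_ju}x-\psi(P_ju)\}\le f(x).
\]
For odd $j$ we have $P_jC\subseteq C$, so $g\circ P_j\le g$. Now suppose that $h\circ P_j\le h$ and $z\in\VV_j$. Applying $P_j$ does not increase the objective that defines $\prox_{\tau h}(z)$, so this point lies in $\VV_j$. If $\eta\in\partial h(z)$, then
\[
h(x)\ge h(P_jx)\ge h(z)+\ip{P_j\eta}{x-z}\qquad\forall x,
\]
so the least-norm subgradient lies in $\VV_j$ too. Consequently a query in $\VV_j$ is answered in $\VV_{j'}$, where $j'$ is the least even integer $\ge j$ for a call to $f$, and the least odd integer $\ge j$ for a call to $g$. Starting from $j=0$ and replacing $j$ by $j'$ after each call, we never exceed $j=2N$ if $g$ is called at most $N$ times.

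Finally, let $U\in\R^{n\times(2N+1)}$ have orthonormal columns, and consider the pair $(f\circ U^\top,g\circ U^\top)$. It has modulus $\omega$ at the minimizer $Ux^*$. Its proximal points are $z+U(\prox_{\tau h}(U^\top z)-U^\top z)$, and its least-norm subgradients are the images under $U$ of those at $U^\top z$. We choose the columns while the method runs. When the current index is $j$, the first $j$ columns have been fixed. Each later column will be chosen orthogonal to the earlier columns and to all queries made before it is chosen. The current query $z$ then satisfies $U^\top z\in\VV_j$, and its answer involves only the first $j'\le j+1$ columns. If $j'=j+1$, we fix column $j+1$ at this moment. When the method stops, we choose the remaining columns orthogonal to its output $y$ as well. All these choices are possible because $n\ge K+2N+2$. The answers given are those of the final instance, and $U^\top y\in\VV_{2N}$. The lemma follows from \eqref{gap}.
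\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For \eqref{low1}, let $t\ge0$ be a subgradient of $\omega$ at $R'/(2N)$. Take $\lambda^*=0$ and, for $1\le i\le2N$, $\xi_i=(-1)^{i+1}R'/\sqrt{2N}$ and $s_i=t/\sqrt{2N}$. Conditions (a) and (b) are trivial. Also $\ip s{P_{2j-1}\xi}=tR'/(2N)$ and $\chi(P_{2k}s)\le\omega^*(t)$, so (c) holds with $v=\omega(R'/(2N))$.

For \eqref{low2}, it suffices to take $L=1$ and to satisfy (a)--(c) with $\xi\ne0$ and $v=(\sec\phi-1)\|\xi\|^2$. Indeed, we may then multiply $\xi$ by $c:=R'/\|\xi\|$, and $\lambda^*$ and $s$ by $cL$. Put
\[
\gamma:=\cos\phi,\qquad S_i:=\sin i\phi,\qquad c_k:=\cos^2k\phi,\qquad\kappa_k:=\frac1{2S_{2k+1}\tan\phi}.
\]
Define $d,\xi,\zeta\in\VV_{2N}$ as follows. For $1\le k\le N$ and $i\in\{2k-1,2k\}$, let
\[
d_i:=\frac1{\sqrt{S_iS_{i+1}}},\qquad\xi_i:=(-1)^{i+1}\frac{S_{2k}}{2\tan\phi}\,d_i,\qquad\zeta_i:=c_kd_i-\xi_i .
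\]
Set $s:=\gamma d$ and $\lambda^*:=\xi+\gamma\zeta$. We have $d_{2k-1}\xi_{2k-1}=\kappa_{k-1}$ and $d_{2k}\xi_{2k}=-\kappa_k$. Hence
\begin{equation}\label{tele}
\ip s{P_{2j-1}\xi}=\gamma\kappa_0\qquad(1\le j\le N).
\end{equation}

Write $u_{[k]}:=(u_{2k-1},u_{2k})$ and $h_k:=2\gamma/(S_{2k-1}S_{2k+1})$. The addition formulas give
\[
\|d_{[k]}\|^2=h_k,\qquad\ip{d_{[k]}}{\xi_{[k]}}=h_k(c_k-\tfrac12),\qquad\tan^2\phi\,\|\xi_{[k]}\|^2=h_kc_k(1-c_k).
\]
It follows that $2\ip{d_{[k]}}{\zeta_{[k]}}=\|d_{[k]}\|^2$ and $\gamma\|\zeta_{[k]}\|=\|\xi_{[k]}\|$. For $u\in\VV_{2N}$,
\[
\chi(u)=\ip u\xi+\tfrac12\|u-\lambda^*\|^2=\tfrac12\|\lambda^*\|^2+\tfrac12\sum_{k=1}^N\Big(\|u_{[k]}-\gamma\zeta_{[k]}\|^2-\|\gamma\zeta_{[k]}\|^2\Big).
\]
The $k$-th summand vanishes if $u_{[k]}$ equals $0$, $s_{[k]}$ or $\lambda^*_{[k]}$. Therefore
\begin{equation}\label{flat}
\chi(P_{2k}s)=\chi(P_{2k}\lambda^*)=\chi(\lambda^*)=\ip{\lambda^*}\xi\qquad(0\le k\le N),
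\end{equation}
which proves (a).

We now pair the coordinates the other way, with the convention $\xi_0=\xi_{2N+1}=0$. For $0\le k\le N$,
\[
\xi_{2k}^2+\xi_{2k+1}^2=\frac{S_{2k}+S_{2k+2}}{4S_{2k+1}\tan^2\phi}=\frac{\gamma^3}{2(1-\gamma^2)},\qquad\kappa_k(c_k-c_{k+1})=\frac\gamma2 .
\]
For $i\in\{2k-1,2k\}$ we have $\lambda^*_i\xi_i=(1-\gamma)\xi_i^2+\gamma c_kd_i\xi_i$. Since $c_0=1$ and $c_{N+1}=0$, this yields
\[
\lambda_1^*\xi_1=\gamma\kappa_0-\frac{\gamma^2}{2(1+\gamma)},\qquad
\lambda^*_{2k}\xi_{2k}+\lambda^*_{2k+1}\xi_{2k+1}=-\frac{\gamma^2}{2(1+\gamma)}\quad(1\le k\le N).
\]
Summing the second identity over $k\ge j$ proves (b). By \eqref{tele} and \eqref{flat}, (c) holds with
\[
v=\gamma\kappa_0-\ip{\lambda^*}\xi=\frac{(N+1)\gamma^2}{2(1+\gamma)},\qquad\text{while}\qquad\|\xi\|^2=\frac{(N+1)\gamma^3}{2(1-\gamma^2)}.
\]
Thus $v=(\gamma^{-1}-1)\|\xi\|^2$, as required.
\end{proof}

\begin{corollary}\label{cor:exact}
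Let $K\ge2N$ and $n\ge K+2N+2$.

(i) Over instances in which $f$ is $L$-smooth at a minimizer within distance $R$ of $x^0$, the minimax error of $(N,K)$-methods equals $LR^2\big(\sec\frac\pi{2N+2}-1\big)$.

(ii) An $(N,K)$-method that is $\epsilon$-optimal on all instances with modulus $\omega\not\equiv0$ at a minimizer within distance $D$ of $x^0$ must have $N\ge D/(2\rho)$, where $\rho=\max\{r:\omega(r)\le\epsilon\}$.
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{thm:main} and from \eqref{low2} as $R'\uparrow R$. Part (ii) follows from \eqref{low1} with $R=D$.
\end{proof}

In particular, the bounds in Corollary \ref{cor:rates}(ii) are optimal up to a factor that depends only on $p$.

\section{Comparison of FSALM, FALM-S, FISTA and OptISTA}\label{sec:comp}
Table \ref{tab} collects the guarantees after $N$ iterations. Its fourth row is optimal for subgradient methods: by \cite[Theorem 2.3]{GTD}, whose example $\frac L2\|x\|_\infty^2$ has a unique minimizer, a method that stays in the span of $N$ subgradients can be forced to have error $LR^2/(2N+2)$ when $g=0$. Hence no choice of momentum can give FISTA or OptISTA the guarantee \eqref{mainbd}. In \eqref{gms} the proximal map of $f$ saves at most a constant factor over FISTA. Under smoothness at the solution it reduces the number of iterations from order $LR^2/\epsilon$ to order $\sqrt{LR^2/\epsilon}$.

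\begin{table}[ht]
\centering\small
\caption{Error bounds after $N$ iterations.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}\hline
method & access to $f$ & assumption on $f$ & bound\\\hline
FISTA \cite{BT09} & gradient & Lipschitz gradient & $2L(f)R^2/(N+1)^2$\\
FALM-S \cite{GMS} & gradient, prox & Lipschitz gradient & $2L(f)R^2/(N+1+(\sqrt2-1)\hat r)^2$\\
OptISTA \cite{JDR} & gradient & Lipschitz gradient & $L(f)R^2/(N+1)^2$\\
heavy ball, $g=0$ \cite{GTD} & subgradient & $L$-smooth at $x^*$ & $LR^2/(2N+2)$\\
FSALM & prox, one subgradient & $L$-smooth at $x^*$ & $LR^2(\sec\frac{\pi}{2N+2}-1)$\\\hline
\end{tabular}
\end{table}

The new bound also matters when $\nabla f$ is Lipschitz continuous. Its leading constant $\pi^2/8\approx1.23$ is smaller than the constant $2$ that FISTA and FALM-S guarantee in advance. It is larger than the constant $1$ of OptISTA, or of FALM-S when no step is skipped, and Corollary \ref{cor:exact} shows that this cannot be avoided on the larger class. However, it multiplies $L$ rather than $L(f)$, and the ratio $L(f)/L$ is unbounded. For example, $f(x)=(\|Bx-c\|^2+\eta^2)^{1/2}$ with $c$ in the range of $B$ has $L(f)=\|B\|^2/\eta$, while $L=\|B\|^2/f(x^*)$ is admissible. For large $N$, \eqref{mainbd} is the smallest bound in the table whenever $L<8L(f)/\pi^2$.

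\section{Conclusion}\label{sec:concl}
When both proximal maps are available, the accelerated rate for \eqref{P} requires smoothness only at the solution. We determined the exact deterministic minimax error under this assumption, and the optimal order for every doubling modulus. Three questions remain open. For moduli that are not doubling, our upper and lower bounds differ by a logarithmic factor. We do not know the best constant for methods that are not given $N$. Finally, our lower bounds do not cover randomized methods.

\end{document}
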